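# MODIFIED (s, S) POLICIES ARE WITHIN A CONSTANT FACTOR OF OPTIMAL UNDER LIMITED CAPACITY AND FIXED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the single-item, periodic-review inventory model with a finite production capacity and a fixed cost for each order. Modified (s, S) policies need not be optimal in this model. We bound what they lose. With i.i.d. demands, convex one-period costs and standard growth and moment conditions, each initial inventory admits a stationary modified (s, S) policy whose discounted cost is at most 1/ln 2 < 1.443 times the optimum. The bound holds even after the optimal cost of the model without fixed costs is subtracted from both costs. A single policy achieves the factor 2 from all initial inventories. The factor 1/ln 2 carries over to average costs when mean demand is below capacity and one more moment is finite, and it cannot be reduced below 6/5. For finite horizons with time-varying fixed costs, inventory costs and independent demands, a constant capacity and no unit cost, the best factor that one time-dependent modified (s, S) policy can guarantee from all initial inventories is exactly 2.

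## 1. Introduction

We consider the production-inventory model of Federgruen and Zipkin [4], [5] with a fixed order cost added. There is one item, demands are i.i.d., shortages are backordered, the one-period cost is convex, and at most $b$ units can be produced per period. Without the capacity limit an $(s,S)$ policy is optimal (Scarf [13]). Without the fixed cost a modified base-stock policy is optimal [4], [5]. The natural rule when both are present is a *modified $(s,S)$ policy*: if stock is below $s$, raise it as far toward $S$ as capacity allows, and otherwise do nothing. Whether such a rule is optimal is the question left open in [5].

In general it is not; see Wijngaard [16], Chen and Lambrecht [2] and Chen [1]. Our goal is to show that it is nevertheless always within a modest factor of optimal. Let $v$ be the optimal discounted cost, and $v^0$ the optimal cost when the fixed cost is removed. Under the assumptions of §2, for every initial inventory $x$ some stationary modified $(s,S)$ policy has a cost $B(x)$ satisfying

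$$B(x)-v^0(x)\le \frac{v(x)-v^0(x)}{\ln 2}.\tag{1}$$

The constant does not depend on the demand distribution, capacity, costs or discount factor. Since $v^0\ge0$, (1) also bounds the ratio of total costs. It is much stronger than that bound when unit costs or unavoidable backlogs dominate.

Earlier work mainly describes the optimal policy. It produces at capacity below one level and not at all above another [1], [2], and Gallego and Scheller-Wolf [6] give partial information in between. Rossi, Chen and Tarim [12] show that with nonstationary demands the ordering region need not be an interval. They also find that modified $(s,S)$ policies do well numerically. We know of no earlier worst-case guarantee for these policies.

The closest result is that of Shi, Zhang, Chao and Levi [14], who obtain the factor 4 on total cost for a cost-balancing policy. Their policy is efficiently computable and allows correlated demands; we make neither claim. Guarantees for classical policies in other fixed-cost models have recently been proved by Hu, e.g. [8].

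Our proof uses a family of auxiliary problems in which holding costs are replaced by a storage limit. A modified $(s,S)$ policy solves each of them exactly. Slicing the holding cost into layers shows that an average of their values is a lower bound for the original problem. A translation argument shows that the same values control the holding costs of their optimal policies.

Several ingredients are borrowed. The production cycles are those of [5, §5]. Our cost accounting is related to that of Levi, Roundy, Shmoys and Truong [11]. The use of differences of step $b$ follows the treatment of all-or-nothing ordering by Gallego and Toktay [7]. Lemma 4 uses the running-maximum method of Darling, Liggett and Taylor [3]. Averaging over thresholds is familiar from rent-or-buy problems [9].

§2 gives the notation and assumptions. §3 treats finite horizons and is independent of the later sections. §4 solves the auxiliary problems, and §5 proves (1). §6 treats average costs, and §7 gives the lower bound $6/5$. The best constant in (1) thus lies between $1.2$ and $1.443$; we have not determined it.

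## 2. Notation and assumptions

- $D_t$ = demand in period $t=0,1,\ldots$; these are independent copies of $D$.
- $D^{(t)}=D_0+\cdots+D_{t-1}$, with $D^{(0)}=0$.
- $b$ = capacity, $0<b<\infty$.
- $K>0$ = fixed order cost, and $c\ge0$ = unit order cost.
- $x_t,y_t$ = inventory before and after ordering, so $x_t\le y_t\le x_t+b$ and $x_{t+1}=y_t-D_t$.
- $G(y)$ = expected one-period holding and backorder cost.
- $\alpha$ = discount factor, $0<\alpha<1$.
- $\wedge,\vee$ = minimum and maximum; $a^+=a\vee0$ and $a^-=(-a)^+$.

The cost in a period is $K1\{y>x\}+c(y-x)+G(y)$.

**Assumption 1.** $G$ is nonnegative and convex. Both $G(y)$ and $cy+G(y)$ tend to infinity as $|y|\to\infty$.

**Assumption 2.** $G(y)=O(1+|y|^\rho)$ for a positive integer $\rho$.

**Assumption 3.** $D\ge0$, $\Pr\{D>0\}>0$ and $ED^\rho<\infty$.

We do not require a demand density or a differentiable $G$. Only §6 assumes $ED<b$.

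Policies may be randomized and history-dependent. Let $B(x\mid\delta)$ be the expected discounted cost of policy $\delta$ from $x_0=x$, and let $v(x)=\inf_\delta B(x\mid\delta)$. For $-\infty\le s\le S<\infty$, the modified $(s,S)$ policy $\delta[s,S]$ chooses

$$y=S\wedge(x+b)\quad\text{if }x<s,\qquad y=x\quad\text{if }x\ge s.$$

Let $v^0$ be the optimal cost when $K$ is replaced by zero. It is convex, is $O(1+|x|^\rho)$, and satisfies

$$v^0(x)=-cx+\min_{x\le y\le x+b}J(y),\qquad J(y)=cy+G(y)+\alpha Ev^0(y-D).\tag{2}$$

These facts are proved in [5, Theorems 1, 4 and 5], and they do not need the smoothness assumed there. Indeed, $|y_t|\le|x|+(t+1)b+D^{(t)}$ under every policy. Hence the finite-horizon values, which are convex by induction, are uniformly $O(1+|x|^\rho)$ and converge locally uniformly to $v^0$. The same bound justifies the telescoping sums below.

The function $J$ is convex and tends to infinity in both directions. We call

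$$\mathcal E(x\mid\delta)=B(x\mid\delta)-v^0(x)$$

the *excess cost* of $\delta$.

## 3. Finite-horizon problems

In this section only, the data may depend on the number $n$ of periods remaining. The cost in that period is $K_n1\{y>x\}+G_n(y)$, with arbitrary $K_n\ge0$ and no separate unit cost. The demands $D_n$ are independent, and Assumptions 1–3 hold in each period with a common $\rho$. The capacity is constant, the terminal cost is zero, and $\alpha=1$ is allowed. Let $v_n$ be the optimal cost.

**Theorem 1.** *There are pairs $(s_n,S_n)$ such that the policy using $\delta[s_n,S_n]$ with $n$ periods remaining has cost $B_n(x)\le2v_n(x)$ for all $n$ and $x$. No smaller constant has this property for all such data.*

*Proof.* Write $\Delta f(x)=f(x)-f(x+b)$, and call $f$ *$b$-convex* if $\Delta f$ is nonincreasing. We construct continuous nonnegative functions $u_n,w_n$ such that $u_n$ is nonincreasing and $b$-convex, $w_n$ is nondecreasing and vanishes on a left half-line, and

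$$u_n+w_n\le v_n\le B_n\le u_n+w_n+u_n(\infty).\tag{3}$$

This suffices, since $u_n(\infty)\le u_n\le v_n$. Start with $u_0=w_0=0$.

Let $m$ minimize $G_n$, and set

$$P(y)=G_n(y\wedge m)+\alpha Eu_{n-1}(y-D_n),$$
$$Q(y)=G_n(y)-G_n(y\wedge m)+\alpha Ew_{n-1}(y-D_n).$$

Both are continuous. The function $P$ is nonincreasing and $b$-convex. The function $Q$ is nondecreasing, vanishes on a left half-line and is unbounded. So we can choose $S_n$ with $Q(S_n)=P(S_n)-P(\infty)$; call this common value $\ell$. Put $\hat P(y)=P(y\wedge S_n)$ and $w_n=(Q-\ell)^+$. Checking $y\le S_n$ and $y>S_n$ separately gives

$$\hat P+w_n\le P+Q\le\hat P+w_n+\ell.\tag{4}$$

Now $\Delta\hat P(x)$ equals $\Delta P(x)$ for $x\le S_n-b$, and equals $\hat P(x)-P(S_n)$ for $x\ge S_n-b$. It is therefore nonincreasing, and $\{\Delta\hat P>K_n\}=(-\infty,s_n)$ for some $s_n\le S_n$. Define $u_n(x)=\min\{\hat P(x),K_n+\hat P(x+b)\}$. This function is $b$-convex, because

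$$\Delta u_n(x)=\Delta\hat P(x)\wedge K_n+\big(\Delta\hat P(x+b)-K_n\big)^+.$$

The left side of (4) and monotonicity give $v_n\ge u_n+w_n$. Under $\delta[s_n,S_n]$ we have $w_n(y)=w_n(x)$, so the right side of (4) gives $B_n\le u_n+w_n+\ell+\alpha u_{n-1}(\infty)$. Finally, $u_n(\infty)=\ell+P(\infty)\ge\ell+\alpha u_{n-1}(\infty)$. This proves (3).

For sharpness take two periods, $\alpha=b=1$, unit demands, $0<\epsilon<1$, and

$$K_2=0,\quad G_2(y)=|y|,\qquad K_1=1,\quad G_1(y)=2|y|/\epsilon.$$

Ordering first to $1$ shows $v_2(1-\epsilon)\le1$, and ordering first to $0$ shows $v_2(-\epsilon)\le1$. Any first-period level in $[1-\epsilon,1-\epsilon/2]$ leads to total cost at least $2-\epsilon$. To avoid that interval from $x=1-\epsilon$, a policy needs $s_2>1-\epsilon$ and $S_2>1-\epsilon/2$. But then it moves from $x=-\epsilon$ to $y=1-\epsilon$. ∎

## 4. Excess costs and the auxiliary problems

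We return to the stationary model. In §§4–5 we place the origin at the largest minimizer of $J$. Define

$$\varphi(y)=J(y\wedge0)-J(0),\qquad\psi(y)=J(y\vee0)-J(0),$$
$$A(y)=\psi(y)-\alpha E\psi(y-D),\qquad p(x)=\varphi(x)-\varphi(x+b),$$
$$k(x,y)=K1\{y>x\}+\varphi(y)-\varphi(x+b).$$

Thus $k$ is the fixed cost plus a nonnegative penalty for unused capacity. The penalty for not ordering at all is $p$. It is continuous, nonincreasing, and zero on $[0,\infty)$. The function $A$ acts as a holding cost.

**Lemma 1.** *$A$ is convex, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. For every policy,*

$$\mathcal E(x\mid\delta)=E\sum_{t\ge0}\alpha^t\big[k(x_t,y_t)+A(y_t)-A(x-D^{(t)})\big].\tag{5}$$

*Proof.* The minimum in (2) equals $J(0)+\varphi(x+b)+\psi(x)$. Substituting into the definition of $J$ gives

$$\varphi(y)+A(y)=g(y)+\alpha E\varphi(y+b-D),\tag{6}$$

where $g(y)$ equals $(1-\alpha)cy+G(y)$ plus a constant. Since $\varphi=0$ on $[0,\infty)$, $A$ is convex there. Also $A=0$ on $(-\infty,0]$, and $A\ge(1-\alpha)\psi>0$ on $(0,\infty)$. The first assertion follows.

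By (2),

$$K1\{y>x\}+c(y-x)+G(y)+\alpha Ev^0(y-D)-v^0(x)=k(x,y)+\psi(y)-\psi(x).$$

The expected discounted sum of the left side is $\mathcal E(x\mid\delta)$. On the right,

$$E\sum_t\alpha^t[\psi(y_t)-\psi(x_t)]=E\sum_t\alpha^tA(y_t)-\psi(x).$$

Applied to the policy that never orders, this identity shows $\psi(x)=E\sum_t\alpha^tA(x-D^{(t)})$. ∎

Next we introduce the cycles of [5, §5]. Let

$$Z_t=tb-D^{(t)},\qquad T=\inf\{t\ge1:Z_t\ge0\},\qquad\beta=E\alpha^T\le\alpha,$$

with $\alpha^\infty=0$. Write $\Lambda f(x)=E[\alpha^Tf(x+Z_T);\,T<\infty]$, and set

$$q=p-\Lambda p-(1-\beta)K.$$

**Lemma 2.** *$q$ is continuous and nonincreasing, and equals $-(1-\beta)K$ on $[0,\infty)$.*

*Proof.* The function $H=\varphi-\Lambda\varphi$ is nonnegative and vanishes on $[0,\infty)$. For $y\le0$ we have $y+Z_t\le0$ when $t<T$, so iterating (6) gives

$$H(y)=E\sum_{t<T}\alpha^tg(y+Z_t).$$

Thus $H$ is convex on $(-\infty,0]$ with minimum zero at $0$, and so it is convex on $\mathbb R$. Now use $(p-\Lambda p)(x)=H(x)-H(x+b)$. ∎

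Put $\bar s=\sup\{x:q(x)\ge0\}$, so that $-\infty\le\bar s<0$.

For $S\ge0$, the *auxiliary problem with limit $S$* has one-period cost $k$, and stock may not exceed $S$. We define its value through the equations

$$R_S(x)=\min\{p(x)+L_S(x),\ K+L_S(x+b)\},\qquad L_S(y)=\alpha ER_S\big((y\wedge S)-D\big).\tag{7}$$

They define a contraction on bounded measurable functions, so they have a unique bounded solution.

**Lemma 3.** *$R_S(x)$ and $L_S(x)$ are continuous in $x$ and nonincreasing in both $x$ and $S$. Moreover,*

$$0<R_S\le K/(1-\alpha),\qquad R_S(x)\le K+R_S(x+b),$$

*and $R_S(x)=L_S(x)=R_S(S)$ for $x\ge S$.*

*Proof.* Iteration from zero preserves continuity, monotonicity and the bounds $0\le R\le K/(1-\alpha)$. If an iterate satisfies $R(x)\le K+R(x+b)$, then $L(x+b)\le K+L(x+2b)$. The next iterate $R'$ then satisfies $R'(x)\le K+L(x+b)\le K+R'(x+b)$. The last assertion follows from (7).

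Suppose $R_S(x)=0$ for some $x\le S$. Then $L_S(x)=0$. Choose $d>0$ with $\Pr\{D\ge d\}>0$; monotonicity gives $R_S(x-d)=0$. Repeating this gives $R_S\equiv0$, and hence $p\equiv0$. That is impossible, because $\varphi$ is unbounded. ∎

The advantage of ordering in (7) is $\Gamma(x)=p(x)+L_S(x)-L_S(x+b)-K$.

**Lemma 4.** *For each $S\ge0$ there is $s(S)$, with $\bar s\wedge(S-b)\le s(S)\le\bar s$, such that $\Gamma(x)\ge0$ for $x\le s(S)$ and $\Gamma(x)\le0$ for $x\ge s(S)$.*

*Proof.* Drop the subscript $S$. Put $f=K-p$ and $m(x)=L(x)-L(x+b)$. Then $m$ is bounded, and

$$\Gamma=m-f,\qquad q=\Lambda f-f,\qquad K+L-R=f\vee m.$$

*Step 1: $\Gamma\le0$ to the right of $\bar s$.* Since $R$ is nonincreasing, $m(x)\le\alpha E[R(x-D)-R(x+b-D)]$ for all $x$. Using $R(x-D)\le K+L(x+b-D)$, we obtain

$$m(x)\le\alpha E(f\vee m)(x+Z_1).\tag{8}$$

Let $z=\sum_{j\ge0}\Lambda^jq^-$, a bounded function. Since $f$ is bounded on right half-lines and $Z_T\ge0$, we have $f=-\sum_j\Lambda^jq$. Hence $f\le z$, with equality to the right of $\bar s$.

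Let $N$ be independent of the demands, with $\Pr\{N\ge t\}=\alpha^t$. The maximum of $Z_0,\ldots,Z_N$ is attained at the last weak ascending ladder epoch not exceeding $N$. Summing over these epochs gives

$$(1-\beta)z(x)=Eq^-\Big(x+\max_{0\le t\le N}Z_t\Big).$$

Restrict the expectation to $\{N\ge1\}$ and omit $t=0$ from the maximum. As $q^-$ is nonnegative and nondecreasing, this shows $z(x)\ge\alpha Ez(x+Z_1)$. Together with (8) and $f\le z$, it yields

$$\sup(m-z)^+\le\alpha\sup(m-z)^+.$$

So $m\le z$, which proves Step 1. If $\bar s=-\infty$, the proof is complete.

*Step 2: $\Gamma\ge0$ on $(-\infty,X]$, where $X=\bar s\wedge(S-b)$.* Let $\hat R,\hat L$ be the bounded solution of (7) when the second alternative is imposed for $x\le X$. Put $\hat m(x)=\hat L(x)-\hat L(x+b)$ and $h=K+\hat L-\hat R$. Then $h=\hat m$ on $(-\infty,X]$, and $h=f\vee\hat m$ elsewhere.

For $x\le X$ we have $x+b\le S$ and $x-D\le X$, so

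$$h(x)=\alpha E[\hat R(x-D)-\hat R(x+b-D)]=\alpha Eh(x+Z_1).$$

Iterating until $T$ gives $h(x)=\Lambda h(x)$. Consequently

$$h-f=\Lambda(h-f)+q\ge\Lambda(h-f)\quad\text{on }(-\infty,X].$$

Also $h-f$ is bounded below, and it is nonnegative to the right of $X$. Thus $\sup(h-f)^-\le\beta\sup(h-f)^-$, so $h\ge f$ everywhere. The imposed alternative therefore attains the minimum in (7). By uniqueness $\hat R=R$, and Step 2 follows.

*Step 3.* If $\bar s\le S-b$, take $s(S)=\bar s$ and use the continuity of $\Gamma$. Otherwise, note that $\Gamma=p+L-L(S)-K$ is continuous and nonincreasing on $[S-b,\infty)$. By Steps 1 and 2 it has a zero in $[S-b,\bar s]$. Take that zero as $s(S)$. ∎

Write $\delta_S=\delta[s(S),S]$. Each of its orders has $k=K$, since either $y=x+b$ or $\varphi(y)=\varphi(x+b)=0$. Lemma 4 and (7) therefore give

$$E\sum_t\alpha^tk(x_t,y_t)=R_S(x)\qquad\text{under }\delta_S,\text{ for }x\le S.\tag{9}$$

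## 5. The guarantee for the infinite-horizon problem

Let $A'$ be the right derivative of $A$, and define

$$\lambda(S)=(1-\alpha)R_S(S),\qquad\theta(S)=\int_0^S\frac{A'(a)}{\lambda(a)}\,da.$$

By Lemma 3, $\lambda$ is nonincreasing and $0<\lambda\le K$. Hence $\theta$ is a continuous increasing bijection of $[0,\infty)$. For $0\le\sigma\le1$ let $S_\sigma=\theta^{-1}(\sigma)$, and put

$$\bar R(x)=\int_0^1R_{S_\sigma}(x)\,d\sigma.$$

We first show that this average is a lower bound.

**Lemma 5.** *For every policy and every $x$,*
$$\bar R(x)\le E\sum_t\alpha^t[k(x_t,y_t)+A(y_t)].$$

*Proof.* By (7) and monotonicity, $R_S(x)\le k(x,y)+L_S(y)$ for every feasible $y$. If $y\le S$, then $L_S(y)=\alpha ER_S(y-D)$. If $y>S$, then

$$L_S(y)=\lambda(S)+\alpha R_S(S)\le\lambda(S)+\alpha ER_S(y-D).$$

Therefore

$$R_S(x)\le k(x,y)+\lambda(S)1\{y>S\}+\alpha ER_S(y-D).$$

Put $S=S_\sigma$ and integrate over $\sigma$. The middle term contributes at most $\int_0^{y^+}\lambda\,d\theta=A(y)$. Thus $\bar R(x)\le k(x,y)+A(y)+\alpha E\bar R(y-D)$. Now iterate, using the boundedness of $\bar R$. ∎

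For the upper bound we must control the holding cost, which $\delta_S$ ignores. The next lemma bounds the time spent above a level $a$, per order, by means of the auxiliary problem with limit $S-a$.

**Lemma 6.** *Suppose $S-b\le s\le0\le a<S$. Under $\delta[s,S]$, starting from $x<0$,*

$$\lambda(S-a)\,E\sum_t\alpha^t1\{y_t>a\}\le K\,E\sum_t\alpha^t1\{y_t>x_t\}.$$

*Proof.* Write $R=R_{S-a}$, $L=L_{S-a}$ and $\gamma=K+L(S-a)$. Define

$$F(x)=\begin{cases}K+L(x+b-a),&x<a,\\ L(x-a),&x\ge a.\end{cases}$$

By (7), $F(x)\ge R(x-a)$. Hence $L(y-a)\le\alpha EF(y-D)$ for $y\le S$. Also $F\ge\gamma$ on $(-\infty,a)$, with equality on $[S-b,a)$.

Let $y$ be the action of $\delta[s,S]$ in a state $x\le S$. There are three cases.

(A) If $x<s$, then $F(x)=K+L(y-a)\le K+\alpha EF(y-D)$.

(B) If $s\le x<a$, then $y=x$ and $F(x)=\gamma\le(1-\alpha)\gamma+\alpha EF(y-D)$.

(C) If $a\le x\le S$, then $y=x$ and $F(x)\le\alpha EF(y-D)$.

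In every case

$$F(x)\le K1\{y>x\}+(1-\alpha)\gamma\,[1-1\{y>a\}]+\alpha EF(y-D).$$

Iterating from $x<0$ gives

$$\gamma\le F(x)\le K\,E\sum_t\alpha^t1\{y_t>x_t\}+\gamma-(1-\alpha)\gamma\,E\sum_t\alpha^t1\{y_t>a\}.$$

Since $(1-\alpha)\gamma\ge\lambda(S-a)$, the result follows. ∎

**Lemma 7.** *For $S\ge0$ and $x<0$, we have $\mathcal E(x\mid\delta_S)\le[1+\theta(S)]R_S(x)$.*

*Proof.* By (5) and (9), it suffices to show $E\sum_t\alpha^tA(y_t)\le\theta(S)R_S(x)$. Put $s=s(S)$ and $U=S\wedge(s+b)$. If $U\le0$, stock is never positive and the sum is zero.

Otherwise $\delta_S=\delta[s,U]$ and $U-b\le s<0$. The expected discounted fixed costs are at most $R_S(x)$, by (9). So Lemma 6 gives

$$E\sum_t\alpha^tA(y_t)=\int_0^UA'(a)\,E\sum_t\alpha^t1\{y_t>a\}\,da\le R_S(x)\int_0^U\frac{A'(a)}{\lambda(U-a)}\,da.$$

Both $A'$ and $1/\lambda$ are nondecreasing, so

$$\big[A'(a)-A'(U-a)\big]\Big[\frac1{\lambda(a)}-\frac1{\lambda(U-a)}\Big]\ge0.$$

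Integrating this over $[0,U]$ gives $\int_0^UA'(a)/\lambda(U-a)\,da\le\theta(U)\le\theta(S)$. ∎

Let $\delta^\sigma=\delta_{S_\sigma}$ for $0\le\sigma\le1$. This family of stationary modified $(s,S)$ policies does not depend on the initial inventory.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) For every $x$ there is $\sigma\in[0,1]$ such that*
$$B(x\mid\delta^\sigma)-v^0(x)\le\frac{v(x)-v^0(x)}{\ln2}.$$

*(b) The single policy $\delta^1$ satisfies $B(x\mid\delta^1)-v^0(x)\le2[v(x)-v^0(x)]$ for all $x$.*

*Proof.* Let $\tau=\min\{t\ge0:x-D^{(t)}<0\}$, which is finite almost surely. Put $\xi=x-D^{(\tau)}$ and

$$r_\sigma(x)=E[\alpha^\tau R_{S_\sigma}(\xi)].$$

The policy $\delta^\sigma$ has a negative reorder point, so it does not order before $\tau$. Its terms in (5) vanish for $t<\tau$. Lemma 7 then gives

$$\mathcal E(x\mid\delta^\sigma)=E[\alpha^\tau\mathcal E(\xi\mid\delta^\sigma)]\le(1+\sigma)r_\sigma(x).\tag{10}$$

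Now take any policy $\delta$, and let $n$ be its number of orders before $\tau$. For $t<\tau$ the bracket in (5) is at least $K1\{y_t>x_t\}$. For $t\ge\tau$ we have $A(x-D^{(t)})=0$. Applying Lemma 5 from time $\tau$ onward,

$$\mathcal E(x\mid\delta)\ge E\big[\alpha^\tau\big(nK+\bar R(x_\tau)\big)\big]\ge E[\alpha^\tau\bar R(\xi)].$$

The last step uses $x_\tau\le\xi+nb$ and Lemma 3. Hence

$$\int_0^1r_\sigma(x)\,d\sigma\le v(x)-v^0(x).\tag{11}$$

Since $\int_0^1(1+\sigma)^{-1}d\sigma=\ln2$, it follows from (11) that some $\sigma$ satisfies

$$(1+\sigma)r_\sigma(x)\le[v(x)-v^0(x)]/\ln2.\tag{12}$$

With (10), this proves (a). As $r_\sigma$ is nonincreasing in $\sigma$, (11) also gives $r_1\le v-v^0$, which proves (b). ∎

## 6. The average-cost criterion

In this section assume also that $ED<b$ and $ED^{\rho+1}<\infty$. The stationary shortfall $W=\sup_{t\ge0}(-Z_t)$ then has $EW^\rho<\infty$ (Kiefer and Wolfowitz [10]).

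Let $C(x\mid\delta)$ be the upper limit of the expected cost per period, and $C^*(x)$ its infimum over all policies. Put

$$C^0=cED+\min_yEG(y-W).$$

This is the optimal average cost without fixed costs; cf. [4] and Tayur [15].

**Theorem 3.** *Under these assumptions, for every $x$,*

$$\inf_{s,S}C(x\mid\delta[s,S])-C^0\le\frac{C^*(x)-C^0}{\ln2}.$$

*Proof.* We return to the original inventory scale, writing $y^*_\alpha$ for the point used as the origin in §§4–5. Let $\alpha\uparrow1$.

*The reorder points stay bounded.* By (6),

$$E\sum_{t<T}\alpha^tg(y+Z_t)=H(y)+E\sum_{t<T}\alpha^tA(y+Z_t).$$

This convex function is minimized at $y^*_\alpha$ and equals $H$ to the left of that point. Up to an additive constant it is $(1-\beta)cy+E\sum_{t<T}\alpha^tG(y+Z_t)$. The shortfall process regenerates at $T$, and $ET<\infty$. So the last expression converges to $ET\cdot EG(y-W)$, which is finite and tends to infinity in both directions. Hence $y^*_\alpha$ stays bounded.

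Fix $x'$ so negative that $EG(x'-W)>EG(x'+b-W)$ and $x'+b\le y^*_\alpha$ for all $\alpha$ near 1. Since $\beta\to1$, eventually $q(x')>0$. By Lemma 4, all reorder points then lie in $[x',y^*_\alpha]$.

*Uniform integrability.* Let $W_0=0$ and $W_{t+1}=(W_t+D_t-b)^+$. Each $W_t$ is stochastically smaller than $W$. Under $\delta[s,S]$, induction gives

$$(x\wedge s)-W_t\le y_t\le x\vee(s+b).\tag{13}$$

So for fixed $x$, the variables $|x_t|^\rho$ under $\delta^\sigma$ are uniformly integrable over $t$, $\sigma$ and $\alpha$ near 1.

*The term $v^0$.* When $K=0$, the policy $\delta[y^*_\alpha,y^*_\alpha]$ is optimal, by (2). Trajectories of a base-stock policy $\delta[\bar y,\bar y]$ from different initial states $z$ are ordered and eventually meet. With (13), this shows that its expected cost in period $t$, without fixed costs, tends to $cED+EG(\bar y-W)$ uniformly for bounded $z$ and $\bar y$.

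Thus $(1-\alpha)v^0(z)\to C^0$ locally uniformly. By (13), this quantity is also $O(1+|z|^\rho)$ uniformly for $\alpha$ near 1. Hence, under $\delta^\sigma$ and uniformly in $t$ and $\sigma$,

$$(1-\alpha)Ev^0(x_t)=C^0+o(1).\tag{14}$$

*The term $r_\sigma$.* Write $R=R_{S_\sigma}$. For $z\ge y^*_\alpha$, Lemma 4 gives $R(z)\ge\alpha ER(z-D)$. Iterating this inequality and using Lemma 3, we get for all $z$

$$r_\sigma(z)\le R(z)\le R(y^*_\alpha)+K(1+|z-y^*_\alpha|/b).$$

Also $r_\sigma(x)\ge E\alpha^\tau\cdot R(y^*_\alpha)$, where $E\alpha^\tau\to1$ and $(1-\alpha)R\le K$. So, again uniformly,

$$(1-\alpha)Er_\sigma(x_t)\le(1-\alpha)r_\sigma(x)+o(1).\tag{15}$$

*Conclusion.* The upper Cesàro limit of a bounded sequence $(a_t)$ is at most $\sup_t(1-\alpha)\sum_j\alpha^ja_{t+j}$. Applying this to the expected one-period costs and using (10), (14) and (15),

$$C(x\mid\delta^\sigma)\le\sup_t(1-\alpha)EB(x_t\mid\delta^\sigma)\le C^0+(1-\alpha)(1+\sigma)r_\sigma(x)+o(1).$$

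Choose $\sigma$ as in (12). The result follows from $(1-\alpha)v^0(x)\to C^0$ and the Abelian inequality $\limsup_{\alpha\uparrow1}(1-\alpha)v(x)\le C^*(x)$. ∎

## 7. A lower bound on the constant

**Theorem 4.** *For every $\kappa<6/5$ there is an instance, with deterministic demand below capacity, and an initial state from which every stationary modified $(s,S)$ policy costs more than $\kappa$ times the optimum. This holds for both total and excess costs, under the average-cost criterion and for all $\alpha$ sufficiently near 1.*

*Proof.* Let $0<\eta<1/8$, and take

$$D\equiv1,\quad b=2-2\eta,\quad K=2,\quad c=0,\quad G(y)=y+(1+8/\eta)\operatorname{dist}(y,[0,1]).$$

Start at $x=-1$. Then $v^0(-1)=C^0=0$, so excess and total costs agree. Repeating the levels $y=2\eta,1,0$ is feasible and costs $5+2\eta$ every three periods.

Consider any $\delta[s,S]$. Call a period *bad* if its level $y$ lies outside $(-\eta,1+\eta)$. A bad period costs at least 8.

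Suppose period $n\ge2$ has no order and none of the periods $n-2,\ldots,n+1$ is bad. Since $y_{n-1}=y_n+1$,

$$y_n\in(-\eta,\eta),\qquad y_{n-1}\in(1-\eta,1+\eta).$$

Period $n-1$ has an order, since otherwise $n-2$ would be bad. Hence $S>1-\eta$. Period $n+1$ has an order, since otherwise it would be bad. The policy then forces

$$y_{n+1}=y_n+1-2\eta\in(1-3\eta,1-\eta).$$

So the periods $n-1,n,n+1$ together cost at least $6-4\eta$. Distinct triples of this kind are disjoint, because the three ranges of levels are disjoint.

Spread the cost of each such triple evenly over its members. Spread the cost of each bad period $j$ evenly over $j-1,j,j+1,j+2$. Every period $n\ge2$ that receives no such share has an order, and so costs at least 2. Thus every period $n\ge2$ now carries at least $(6-4\eta)/3$, and no cost has moved more than two periods. The first $N$ periods therefore cost at least $(N-4)^+(6-4\eta)/3$.

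The ratio of average costs is consequently at least $(6-4\eta)/(5+2\eta)$. For discounted costs, summation by parts gives

$$B(-1\mid\delta[s,S])\ge\frac{\alpha^4(6-4\eta)}{3(1-\alpha)},\qquad\text{whereas}\qquad v(-1)\le\frac{5+2\eta}{1-\alpha^3}.$$

Take $\eta$ small, and then $\alpha$ near 1. ∎
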